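# Deep Repulsive Langevin Ensembles Converge at the Langevin Rate, Even for Heavy-Tailed Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Wild, Ghalebikesabi, Sejdinovic and Knoblauch proved that a particle of a deep repulsive Langevin ensemble converges in distribution to the minimiser $Q^*$ of a regularised objective, as the ensemble size $N$ and the training time $T$ grow. The known quantitative versions rely on logarithmic Sobolev inequalities, which force sub-Gaussian tails. We remove this requirement. Suppose the Langevin diffusion *without* repulsion satisfies a weak Poincaré inequality whose convergence rate $\Xi(T)$ is polynomial or faster. Then, for repulsion of any strength and any initial law with bounded relative density, the Kullback–Leibler divergence between $k$ particles and $k$ independent draws from $Q^*$ is at most $Ck(\Xi(cT)+1/N)$. Chaos also propagates uniformly in time. For Student priors with any number $\nu>0$ of degrees of freedom, including the Cauchy prior, the bound is $Ck(T^{-\nu/2}+1/N)$. Its first term is optimal, and its second is optimal for the whole ensemble.

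## 1 Introduction

An ensemble of neural networks quantifies uncertainty through the disagreement of its members. To interpret that disagreement, one needs to know which distribution the members represent. Wild et al. (2023) answered this question for deep repulsive Langevin ensembles (DRLEs), in which noisy gradient descents repel each other through a kernel. Their Theorem 2 states that each particle converges in distribution to the minimiser $Q^*$ of a convex objective on probability measures. The proof uses the ergodic theory of Veretennikov (2006) and gives no rate, which the authors point out as a limitation.

Rates are available from the literature on mean-field Langevin dynamics, under a logarithmic Sobolev inequality (LSI). This assumption restricts the prior: with a bounded loss, it excludes Laplace, Student and Cauchy priors. For a single Langevin diffusion these priors are well understood through weak Poincaré inequalities. Such inequalities do not tensorise with dimension-free constants, so applying them to the ensemble gives bounds that deteriorate with its size.

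We show that the ensemble nevertheless converges at the rate of a single diffusion, up to constants and an error $1/N$ per particle. The result needs no LSI, no spectral gap, no dissipativity or Lipschitz condition on the gradient of the loss, and no smallness of the repulsion. The main idea is to measure the Wasserstein gradient flow in the Fisher–Rao metric. In that metric its length is finite, even when its Wasserstein length is infinite.

Section 2 recalls the algorithm and reviews earlier guarantees. Section 3 states the theorem and outlines the argument. Section 4 treats heavy-tailed priors and shows that the rates are attained. Complete proofs are in the appendices.

## 2 The regularised objective and its gradient flow

Let $\ell:\mathbb R^J\to\mathbb R$ be a loss, $P$ a prior with density $p$, and $\kappa$ a positive semi-definite kernel. For $\lambda_1\ge0$ and $\lambda_2>0$, set

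$$
L(Q)=\int\ell\,dQ+\frac{\lambda_1}{2}\operatorname{MMD}(Q,P)^2+\lambda_2\operatorname{KL}(Q,P),\qquad Q^*=\operatorname*{arg\,min}_Q L(Q).
$$

Write $V=\ell-\lambda_1\int\kappa(\cdot,\theta')\,dP(\theta')-\lambda_2\log p$. The DRLE draws $N$ particles independently from $Q_0$ and evolves them by

$$
d\theta_i=-\Big(\nabla V(\theta_i)+\frac{\lambda_1}{N}\sum_{j=1}^N\nabla_1\kappa(\theta_i,\theta_j)\Big)dt+\sqrt{2\lambda_2}\,dB_i. \tag{1}
$$

We denote by $Q_N^k(T)$ the joint law of the first $k$ particles, and by $Q(T)$ the Wasserstein gradient flow (WGF) of $L$ started at $Q_0$.

### 2.1 Existing guarantees and their assumptions

**Rates under an LSI:** Nitanda et al. (2022) and Chizat (2022) proved exponential convergence of the WGF. Chen et al. (2022) obtained particle bounds of the form

$$
\operatorname{KL}\big(Q_N^k(T),(Q^*)^{\otimes k}\big)\le Ck\big(e^{-cT}+1/N\big). \tag{2}
$$

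This is the closest predecessor of our theorem. Suzuki et al. (2023) and Kook et al. (2024) treated discretisation. Nitanda (2024) removed the LSI constant from the particle error, though an LSI still drives the convergence in time. LSIs that are uniform in $N$ were proved by S. Wang (2024) and Chewi et al. (2024), and further characterised by Monmarché (2026) and Delgadino et al. (2026).

**Small groups of particles:** The sharper particle error $k^2/N^2$ is known at equilibrium under an LSI (Ren and Wang, 2025). It is also known uniformly in time under displacement convexity and weak interaction (Arnese and Lacker, 2026).

**Weaker inequalities:** G. Wang and Chizat (2026) assume only a Poincaré inequality, and prove local convergence of the infinite-particle flow. S. Wang (2024) proves a uniform Poincaré inequality for the particles. Used alone, it requires a time of order $N$, because the initial $\chi^2$-divergence is exponential in $N$. The polynomial rates of Monmarché (2026) concern degenerate minimisers under at least quadratic confinement. We know of no counterpart of (2) for heavy-tailed targets and repulsion of arbitrary strength.

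## 3 Convergence in the space of probability measures

### 3.1 Without repulsion: The benchmark rate

For $\lambda_1=0$, the particles are independent Langevin diffusions with target $G\propto e^{-\ell/\lambda_2}P$. Our assumptions are stated in terms of this explicit measure.

- **(A1)** The functions $\ell$ and $\log p$ are smooth, and $\ell$ is bounded below. The kernel $\kappa$ is smooth and bounded, with bounded derivatives of all orders.
- **(A2)** There is a continuous non-increasing $\alpha:(0,1]\to(0,\infty)$ such that, for all bounded smooth $h$ and all $r\in(0,1]$,
$$
\operatorname{Var}_G(h)\le\alpha(r)\int|\nabla h|^2dG+r\,(\sup h-\inf h)^2 .
$$
Moreover, $\alpha(r)\le Ar^{-1/\beta}$ for some $A,\beta>0$.
- **(A3)** $Q_0\le MG$ for some $M<\infty$.

Define the rate $\Xi:[0,\infty)\to(0,1]$ by

$$
\int_{\Xi(t)}^1\frac{\alpha(r)}{r}\,dr=t,\qquad\text{so that}\qquad \Xi(t)\le\Big(1+\frac{t}{A\beta}\Big)^{-\beta}.
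$$

Assumption (A2) is the weak Poincaré inequality of Röckner and Wang (2001). Up to constants, $\Xi$ is the rate of variance decay that it gives for one diffusion. The exponent $\beta$ may be arbitrarily small. A constant $\alpha$ corresponds to the ordinary Poincaré inequality, and then $\Xi$ decays exponentially.

### 3.2 With repulsion: The same rate for every ensemble size

**Theorem 1.** *Assume (A1)–(A3). There are $C,c>0$ such that, for all $1\le k\le N$ and all $T\ge0$,*

$$
\operatorname{KL}\big(Q_N^k(T),(Q^*)^{\otimes k}\big)\le Ck\Big(\Xi(cT)+\frac1N\Big), \tag{3}
$$

$$
\big\|Q_N^k(T)-Q(T)^{\otimes k}\big\|_{\rm TV}\le C\sqrt{k/N}. \tag{4}
$$

*The constants depend only on $A,\beta,M,\lambda_1,\lambda_2$, $\sup|\kappa|$ and $\sup\|\nabla_1\nabla_2\kappa\|_{\rm op}$.*

For $k=1$, this strengthens the conclusion of Wild et al. to convergence in KL divergence, with a rate, however $N$ and $T$ tend to infinity. For constant $\alpha$, it gives (2) with the LSI replaced by a Poincaré inequality. The theorem continues to apply when there is no spectral gap.

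The proof has three steps.

**Step 1:** Convexity of $L$ bounds the Fisher–Rao speed of the WGF at time $t$ by $Ct^{-1}\sqrt{L(Q(t/2))-L(Q(t))}$. This uses no functional inequality. It lets us transfer the rate $\Xi$ to the nonlinear flow (Appendix B).

**Step 2:** The logarithmic time derivative of the density has exponential tails at scale $1/t$ (Appendix C).

**Step 3:** We compare the particles with the modulated Gibbs measure of Rosenzweig and Serfaty (2023), which builds on the modulated free energy of Bresch et al. (2019). Their estimates involve the time integral of a Lipschitz norm of the velocity field. We modify the flux so that the error involves the time derivative of the density, which Steps 1 and 2 control (Appendix D).

## 4 Examples: Heavy-tailed priors

Let $\ell$ be smooth and bounded, with any number of local minima. For the priors below, (A3) holds if $Q_0$ is the prior, a non-degenerate Gaussian, or a law with a bounded, compactly supported density. Bounded perturbations change a weak Poincaré inequality only by constants, so $G$ inherits (A2) from $P$.

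| Prior density | $\alpha(r)$ | Time term in (3) |
|---|---|---|
| $\exp(-(1+\lvert\theta\rvert^2)^{1/2})$ | $C$ | $e^{-cT}$ |
| $\exp(-(1+\lvert\theta\rvert^2)^{\gamma/2})$, $0<\gamma<1$ | $C\log^{2/\gamma-2}(e/r)$ | $\exp(-cT^{\gamma/(2-\gamma)})$ |
| $(1+\lvert\theta\rvert^2)^{-(J+\nu)/2}$, $\nu>0$ | $Cr^{-2/\nu}$ | $(1+T)^{-\nu/2}$ |

The first row is the Poincaré inequality for a log-concave law. The other two inequalities are in Cattiaux et al. (2010). None of these targets satisfies an LSI. For $\nu\le2$, the measure $Q^*$ has no second moment, so it lies at infinite Wasserstein distance from a Gaussian initialisation.

**Proposition 2.**

1. *Take the prior in the last row, a smooth bounded loss, a kernel as in (A1), and $Q_0$ with a bounded, compactly supported density. There is $c>0$ such that, for all $k\le N$ and $1\le T\le cN^{2/\nu}$,*
$$
\operatorname{KL}\big(Q_N^k(T),(Q^*)^{\otimes k}\big)\ge ck\,T^{-\nu/2}.
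$$
2. *Under (A1)–(A3), if $\lambda_1>0$ and $\kappa$ is not constant, then*
$$
\liminf_{N\to\infty}\,\liminf_{T\to\infty}\operatorname{KL}\big(Q_N^N(T),(Q^*)^{\otimes N}\big)>0.
$$

Thus the time term in (3) has the correct order throughout the range in which it dominates. The particle term has the correct order for $k=N$. The proof is in Appendix E.

## 5 Conclusion

Kernel repulsion of any strength preserves the convergence rate of Langevin dynamics, down to arbitrarily slow polynomial rates and uniformly in the ensemble size. This extends the quantitative theory of DRLEs from sub-Gaussian to polynomial tails.

Our result concerns continuous time, bounded kernels and initial laws with bounded relative density. Several LSI-based results allow more general objectives and initial laws. We do not claim that $k/N$ is optimal for $k\ll N$, and we leave open whether $k^2/N^2$ holds under (A2).

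## A The minimiser and the gradient flow

After dividing $L$ by $\lambda_2$ and rescaling time, we may assume $\lambda_2=1$. We identify measures with their Lebesgue densities. The constants $C,c>0$ may change from line to line. They never depend on $N$, $t$, or the parameters $\delta$ and $x$ introduced below.

**The minimiser.** Up to a constant, $L=\operatorname{KL}(\cdot,G)+\frac{\lambda_1}2\operatorname{MMD}(\cdot,P)^2$. This functional is strictly convex and has weakly compact sublevel sets. It therefore has a unique minimiser $\mu:=Q^*$, and the first-order condition reads

$$
\mu\propto G\exp\Big(-\lambda_1\int\kappa(\cdot,\theta')\,d(\mu-P)(\theta')\Big).
$$

In particular, $c\le\mu/G\le C$. In the reproducing kernel Hilbert space of $\kappa$, define

$$
\Phi(\theta)=\sqrt{\lambda_1}\Big(\kappa(\theta,\cdot)-\int\kappa(\theta',\cdot)\,d\mu(\theta')\Big),
$$

and choose $B$ with $|\Phi|\le B$ and $\|D\Phi\|_{\rm op}\le B$. Then $\int\Phi\,d\mu=0$ and

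$$
L(Q)-L(\mu)=\operatorname{KL}(Q,\mu)+\tfrac12\Big|\int\Phi\,dQ\Big|^2.
$$

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\mu)$, and $\nabla^*$ for the adjoint of $\nabla$ in that space.

**The flow.** For $\rho_t=f_t\mu$, the WGF is

$$
\dot f=-\nabla^*(\nabla f+f\nabla a),\qquad a_t=\langle m_t,\Phi\rangle,\qquad m_t=\int\Phi\,d\rho_t. \tag{5}
$$

The nonlinearity is a bounded quadratic map $L^2(\mu)\to H^{-1}(\mu)$. By semilinear parabolic theory (Henry, 1981, Chapter 3), every datum in $L^2(\mu)$ has a unique local solution. It depends continuously on the datum, is smooth in $t>0$ with values in $L^2(\mu)$, and continues while its norm stays bounded.

Positivity and mass are preserved. Hence $|\nabla a|\le B^2$, and the $L^2$ energy estimate makes the solution global. Equation (5) then gives $f\in C^\infty((0,\infty);H^1(\mu))$. Interior regularity gives smoothness in $(t,\theta)$.

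A reversible diffusion with smooth gradient drift and finite invariant measure does not explode (Grigor'yan, 2009, Chapter 11). This covers (1). By Girsanov's theorem, it also covers the diffusion with drift $\nabla\log\mu-\nabla a_t$, whose marginals are $\rho_t$.

**A positive initial density.** We will study the flow started from

$$
\rho_0=(1-\delta)Q_0+\delta\mu,\qquad 0<\delta\le\tfrac12,
$$

so that $\delta\le f_0\le C$. Set

$$
g=fe^a,\qquad\psi=\log g,\qquad u=\nabla\psi,\qquad s=\dot\rho/\rho,\qquad\varphi=\dot\psi=s+\dot a,
$$

$$
F=L(\rho)-L(\mu),\qquad I=\int|u|^2d\rho,\qquad E=\int s^2d\rho+|\dot m|^2,\qquad\Lambda_t=\int_0^t|\dot m|.
$$

The quantity $\int s^2d\rho$ is the squared Fisher–Rao speed. Equation (5) becomes $\dot\rho=\nabla\cdot(\rho u)$.

Regard (5) as a linear equation with $a$ given. Then $e^{B\Lambda_t-a_t}$ is a supersolution and $e^{-B\Lambda_t-a_t}$ is a subsolution. The weak maximum principle yields

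$$
c\,\delta e^{-B\Lambda_t}\le g_t\le Ce^{B\Lambda_t}. \tag{6}
$$

Here $\Lambda_t<\infty$ because $\nabla f\in L^2((0,t);L^2(\mu))$. So $f$ is bounded above and away from zero on bounded time intervals, and testing the equation gives

$$
\int u\cdot\nabla w\,d\rho=-\int sw\,d\rho\quad(w\in H^1(\mu)),\qquad \dot F=-I,\qquad|\dot m|\le B\sqrt I. \tag{7}
$$

In particular, $\int_0^\infty I\le F_0\le C$.

Whenever we integrate a pointwise conservation law below, its flux is integrable in space and time. The divergence term then disappears upon using spatial cutoffs whose gradients tend uniformly to zero.

## B Asymptotic behaviour of the gradient flow

The first lemma is a nonlinear analogue of the $1/t$ smoothing estimate for symmetric semigroups. It does not use (A2).

**Lemma 1.** *For all $t>0$, $\;E_t\le Ct^{-2}(F_{t/2}-F_t)$.*

*Proof.* Differentiating $\dot\rho=\nabla\cdot(\rho u)$ gives

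$$
\ddot\rho=\nabla\cdot(\rho su+\rho\nabla\varphi),\qquad \rho\dot s=\nabla\cdot(\rho\nabla\varphi)+\rho u\cdot\nabla s. \tag{8}
$$

Let $\phi$ be smooth and convex, with $\phi'$ and $\phi''$ bounded. Then

$$
\partial_t(\rho\phi(s))=\nabla\cdot\big(\rho\phi(s)u+\rho\phi'(s)\nabla\varphi\big)-\rho\phi''(s)\nabla s\cdot(\nabla s+\nabla\dot a).
$$

The flux is integrable, since $s,u\in L^2(\mu)$ and $\nabla s=(\nabla\dot f-s\nabla f)/f\in L^1(\mu)$. Integrate and let $\phi''\uparrow2$, with $\phi(0)=\phi'(0)=0$. As $\nabla\dot a$ is bounded, we find that $D:=\int|\nabla\varphi|^2d\rho$ is locally integrable in $t>0$, and that

$$
\frac d{dt}\int s^2d\rho=-2\int\nabla s\cdot\nabla\varphi\,d\rho.
$$

By (8), also

$$
\frac d{dt}|\dot m|^2=2\int\dot a\,\ddot\rho=-2\int\nabla\dot a\cdot(su+\nabla\varphi)\,d\rho.
$$

Adding the two identities gives

$$
\dot E=-2D-2\int s\,u\cdot\nabla\dot a\,d\rho .
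$$

We now use (7) twice. With $w=\varphi$, it gives

$$
E=\int s\varphi\,d\rho\le\sqrt{ID}.
$$

Next take $w=\dot a\,(s+\dot a/2)$, for which $\nabla w=s\nabla\dot a+\dot a\nabla\varphi$. Since $|\dot a|\le B\sqrt E$,

$$
\Big|\int s\,u\cdot\nabla\dot a\,d\rho\Big|
=\Big|\int sw\,d\rho+\int\dot a\,u\cdot\nabla\varphi\,d\rho\Big|
\le CE^{3/2}+C\sqrt{EID}\le C\sqrt{EID}.
$$

Therefore $\dot E\le-D+CIE$, and $\tilde E_t=E_t\exp(-C\int_0^tI)$ is non-increasing.

We may assume $E_t>0$. On $[t/2,t]$ we then have $\frac d{dr}\tilde E_r\le-\tilde E_r^2/I_r$. Integrating and applying the Cauchy–Schwarz inequality,

$$
\frac1{\tilde E_t}\ge\int_{t/2}^t\frac{dr}{I_r}\ge\frac{(t/2)^2}{F_{t/2}-F_t}.
$$

The claim follows because $\int_0^\infty I\le C$. ∎

**Lemma 2.** *We have $\Lambda_\infty\le C$ and*

$$
F_t+|m_t|^2+\|f_t-1\|^2\le C\,\Xi(ct).
$$

*Moreover, $E_t\le Ct^{-2-\beta}$ for $t\ge1$, and for all $t$,*

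$$
f_t+g_t\le C,\qquad \|\psi_t\|_\infty\le C+\log(1/\delta),\qquad\int\psi_t^2\,d\rho_t\le C.
$$

*Proof.* Define

$$
z=\int e^{-a}d\mu,\qquad\hat\rho=\frac{e^{-a}\mu}{z},\qquad\hat g=\frac{\rho}{\hat\rho}=zg,\qquad Y=\int(\hat g-1)^2d\hat\rho,\qquad\Gamma=\tfrac12|m|^2+\log z.
$$

Jensen's inequality and Hoeffding's lemma give $0\le\log z\le B^2|m|^2/2$. Hence $0\le\Gamma\le(1+B^2)F$. As in Nitanda et al. (2022) and Chizat (2022),

$$
F\le F+\Gamma=\operatorname{KL}(\rho,\hat\rho)\le Y.
$$

Since $|\hat\rho/\mu-1|\le C|m|$, it follows that $F+|m|^2+\|f-1\|^2\le CY$.

Put $\mathcal E=\int|\nabla\hat g|^2d\hat\rho$ and $\tilde a=\dot a-\int\dot a\,d\hat\rho$. We have $\partial_t\hat\rho=-\tilde a\hat\rho$ and $\dot\Gamma=\int\tilde a\,d\rho$. Therefore

$$
\dot Y=-2\mathcal E+\int\hat g^2\,\tilde a\,d\hat\rho=-2\mathcal E+\int(\hat g-1)^2\,\tilde a\,d\hat\rho+2\dot\Gamma.
$$

The functional $W=Y-2\Gamma+2(1+B^2)F$ thus satisfies

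$$
Y\le W\le CY,\qquad\dot W\le-2\mathcal E+2B|\dot m|W.
$$

Because $c\le\hat\rho/G\le C$, assumption (A2) and (6) give

$$
W\le C_0\big(\alpha(r)\mathcal E+re^{2B\Lambda}\big),\qquad 0<r\le1.
$$

Let $y=We^{-2B\Lambda}/(2C_0)$, which is non-increasing. Enlarge $C_0$ so that $y_0\le1$. While $y>0$, the choice $r=y$ gives $\dot y\le-y/(C_0\alpha(y))$. Hence

$$
W_t\le Ce^{2B\Lambda_t}\,\Xi(t/C_0). \tag{9}
$$

It remains to bound $\Lambda$. By (7), $\Lambda_1\le C$. For $t\ge1$, Lemma 1 and the Cauchy–Schwarz inequality give

$$
\Lambda_t-\Lambda_1\le C\sqrt{\log t}\,\Big(\int_1^t\frac{F_{r/2}-F_r}{r}\,dr\Big)^{1/2}\le C\sqrt{\log t},
$$

because the integral is at most $F_0\log2$. Now (9) implies $F_t\le C(1+t)^{-\beta/2}$. A second use of Lemma 1 gives $|\dot m_t|\le Ct^{-1-\beta/4}$ for $t\ge1$, so $\Lambda_\infty\le C$.

The remaining claims follow from (9), Lemma 1, (6), and the boundedness of $f\log^2f$ for $0<f\le C$. ∎

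## C Tails of the time derivative

We need concentration for sums of independent copies of $s_t$. We first control the second derivative of the mean field.

**Lemma 3.** *There is $T_1\le C$ such that, for all $t_0\ge T_1$,*

$$
\int_{t_0}^{2t_0}(t-t_0)\,|\ddot m_t|\,dt\le C.
$$

*Proof.* Let $\omega=e^{-a}$, $Z=\nabla\dot g-\dot a\nabla g$ and $X=\int\omega|Z|^2d\mu$. Then

$$
\dot f=-\nabla^*(\omega\nabla g),\qquad\ddot f=-\nabla^*(\omega Z).
$$

For $t\ge1$, Lemma 2 gives

$$
\|\dot f\|+\|\dot g\|+\|\dot a\|_\infty\le C/t,\qquad\int\omega|\nabla g|^2d\mu=-(\dot f,g)\le C/t.
$$

Also $|\ddot m|+\|\ddot a\|_\infty\le C\|\ddot f\|$. From the identity $X=-(\ddot f,\dot g)-\int\omega\dot a\,Z\cdot\nabla g\,d\mu$, we obtain

$$
X\le C\|\ddot f\|/t+Ct^{-3}. \tag{10}
$$

Next, $\dot Z=\nabla\ddot g-\ddot a\nabla g-\dot aZ-\dot a^2\nabla g$, so

$$
\dot X\le-2(\ddot f,\ddot g)+CX/t+C\|\ddot f\|\sqrt{X/t}+Ct^{-4}.
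$$

We have $\ddot g=e^a\ddot f+g\ddot a+e^a(2\dot a\dot f+\dot a^2f)$, and the last term has norm at most $Ct^{-2}$. Furthermore,

$$
(\ddot f,g\ddot a)=|\ddot m|^2+(\ddot f,(g-1)\ddot a)\ge-B^2\|g-1\|\,\|\ddot f\|^2.
$$

By Lemma 2, we can choose $T_1\ge1$ so that $e^a\ge3/4$ and $B^2\|g-1\|\le1/4$ for $t\ge T_1$. Young's inequality then gives

$$
\dot X\le-\tfrac12\|\ddot f\|^2+CX/t+Ct^{-4}.
$$

With $\tau=t-t_0\in[0,t_0]$, this and (10) imply

$$
\frac d{dt}(\tau^2X)\le-\tfrac12\tau^2\|\ddot f\|^2+C\tau X+Ct_0^{-2}\le-\tfrac14\tau^2\|\ddot f\|^2+Ct_0^{-2}.
$$

Thus $\int_{t_0}^{2t_0}\tau^2\|\ddot f\|^2dt\le C/t_0$, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 4.** *There is $T_2\le C$ such that $\int e^{ct|s_t|}\,d\rho_t\le C$ for all $t\ge T_2$.*

*Proof.* By Lemma 2, we may take $t_0\ge T_1$ so large that $|\dot a|\le1/t_0$ on $[t_0,2t_0]$. Define

$$
\mathcal Tw=\dot w-u\cdot\nabla w-\rho^{-1}\nabla\cdot(\rho\nabla w).
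$$

For smooth $\phi$,

$$
\partial_t(\rho\phi(w))=\nabla\cdot\big(\rho\phi(w)u+\rho\phi'(w)\nabla w\big)+\rho\phi'(w)\mathcal Tw-\rho\phi''(w)|\nabla w|^2. \tag{11}
$$

The flow equation and (8) give $\mathcal T\psi=\dot a-|u|^2$ and $\mathcal T\varphi=\ddot a-u\cdot\nabla\dot a$.

Fix a sign $\varsigma=\pm1$ and set

$$
\eta=\varsigma t_0\big(1-e^{-(t-t_0)/t_0}\big),\qquad y=\eta\varphi,\qquad w=\psi+y,\qquad v=\varsigma-\eta\dot a.
$$

Then $\dot\eta=\varsigma-\eta/t_0$, $|\eta|\le t-t_0$ and $|v|\le2$. Substitution gives

$$
\mathcal Tw=-|u|^2+(vs+u\cdot\nabla v)+(\dot a-1/t_0)\,y+(1+v)\dot a+\eta\ddot a. \tag{12}
$$

Take $\phi(w)=n\log(1+e^w/n)$. This function is Lipschitz and satisfies $0\le\phi''\le\phi'\le\phi\le e^w$. By the proof of Lemma 1, $w\in L^2((t_0,2t_0);H^1(\mu))$, so we may integrate (11).

Applying (7) to $v\phi'(w)$ gives

$$
\int\phi'(w)(vs+u\cdot\nabla v)\,d\rho=-\int v\,\phi''(w)\,u\cdot\nabla w\,d\rho\le\int\big(\phi'(w)|u|^2+\phi''(w)|\nabla w|^2\big)d\rho .
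$$

The right side is cancelled by the first term of (12) and the last term of (11). The quantity $\phi'(w)(\dot a-1/t_0)y$ is non-positive for $y\ge0$. For $y<0$ it is at most $2g|y|e^y/t_0\le C/t_0$. Hence

$$
\frac d{dt}\int\phi(w)\,d\rho\le\Big(\frac3{t_0}+B(t-t_0)|\ddot m|\Big)\int\phi(w)\,d\rho+\frac C{t_0}.
$$

At time $t_0$ the integral is at most $\int g\,d\rho\le C$. Apply Grönwall's inequality and Lemma 3, let $n\to\infty$, and add the results for the two signs. At $t=2t_0$ we obtain

$$
\int g\,e^{(1-1/e)t_0|\varphi|}\,d\rho\le C.
$$

Finally, $\int g^{-1}d\rho=\int e^{-a}d\mu\le C$ and $|s|\le|\varphi|+1/t_0$. The Cauchy–Schwarz inequality proves the claim. ∎

## D Distribution of the particles

In this appendix $N\ge N_0$ for a sufficiently large constant $N_0$, and $\delta\in\{1/N,1/(2N)\}$. A subscript $i$ on $s$, $u$ or $\psi$ denotes evaluation at $\theta_i$. Define

$$
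\Phi_i=\Phi(\theta_i)-m_t,\qquad\xi=N^{-1/2}\sum_i\Phi_i,
$$

$$
\pi_t=\rho_t^{\otimes N}e^{-|\xi|^2/2},\qquad\pi_*=\mu^{\otimes N}\exp\Big(-\frac1{2N}\Big|\sum_i\Phi(\theta_i)\Big|^2\Big).
$$

These are the unnormalised modulated and equilibrium Gibbs measures. The density $\mathsf p_t$ of (1) solves

$$
\partial_t\mathsf p=\mathcal L^*\mathsf p,\qquad\mathcal L^*\mathsf p=\nabla\cdot\big(\pi_*\nabla(\mathsf p/\pi_*)\big).
$$

Expanding the squares gives

$$
\frac{\pi_t}{\pi_*}=e^{-N|m_t|^2/2}\prod_ig_t(\theta_i),\qquad\text{hence}\qquad\mathcal L^*\pi_t=\sum_i\nabla_i\cdot(\pi_tu_i). \tag{13}
$$

The ratio $\mathsf p_t/\pi_*$ evolves by a symmetric Markov semigroup. By (A3) it stays below $e^{CN}$, and its Dirichlet energy is integrable in time.

We use two inequalities of Pinelis (1994). Let $Y_1,\dots,Y_N$ be independent centred vectors in a separable Hilbert space, with $|Y_i|\le b$ and $\sum_i\mathbb E|Y_i|^2\le v$. Then, with a universal $C$,

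$$
\mathbb P\Big(\Big|\sum_iY_i\Big|^2>2Nb^2x\Big)\le2e^{-x},\qquad
\mathbb P\Big(\Big|\sum_iY_i\Big|>C(\sqrt{vx}+bx)\Big)\le2e^{-x}. \tag{14}
$$

On a bounded horizon we iterate Girsanov's theorem over short intervals, a known device (see e.g. Jabir, 2019).

**Lemma 5.** *For each fixed $T_*$, there are constants, depending also on $T_*$, such that*

$$
\mathsf p_t\big(\log(\mathsf p_t/\pi_t)>x\big)\le Ce^{-cx}\qquad(t\le T_*,\ x\ge0).
$$

*Proof.* We first prove this tail bound for $R_t=\mathsf p_t/\rho_t^{\otimes N}$. It holds initially because $R_0\le(1-\delta)^{-N}\le4$.

Suppose it holds at time $t$. On $[t,t+\tau]$, compare (1) with independent diffusions that have drift $\nabla\log\mu-\nabla a$ and start from $\rho_t^{\otimes N}$. The squared difference of the drifts is at most $B^2|\xi|^2$. The density on path space is therefore $R_t\mathcal Z$, where the Girsanov exponential satisfies, under the independent law,

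$$
\mathbb E\mathcal Z^2\le\Big(\mathbb E\exp\Big(3B^2\int_t^{t+\tau}|\xi|^2\Big)\Big)^{1/2}.
$$

By Jensen's inequality and (14), this is at most $C$ once $\tau$ is below a constant depending only on $B$. Under the particle law,

$$
\mathbb P(R_t\mathcal Z>e^{3x})\le\mathbb P(R_t>e^x)+e^{-x}\,\mathbb E\mathcal Z^2\le Ce^{-cx}.
$$

Such a tail bound is equivalent to a bound on a Rényi divergence of some order greater than one. By data processing, it passes to the time marginals. Finitely many steps cover $[0,T_*]$.

Finally, $\log(\mathsf p_t/\pi_t)=\log R_t+|\xi|^2/2$, and (14) gives $\mathsf p_t(R_t\le e^x,\ |\xi|^2>Cx)\le2e^{-x}$. ∎

For long horizons we use the quantity $\mathcal D(\mathsf p,\mathsf q)=\int\mathsf p^2/(\mathsf p+\mathsf q)$. It satisfies

$$
\tfrac12\,\mathsf p(\mathsf p>e^x\mathsf q)\le\mathcal D(\mathsf p,e^x\mathsf q)\le\mathsf p(\mathsf p>e^{x/2}\mathsf q)+e^{-x/2}. \tag{15}
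$$

**Lemma 6.** *Let $\mathsf q>0$ be smooth and continuous in $L^1$ on a compact interval of positive times. Suppose that*

$$
\partial_t\mathsf q=\mathcal L^*\mathsf q+\nabla\cdot(\mathsf qb)+h\mathsf q,
$$

*with $\pi_*\nabla(\mathsf q/\pi_*)$, $\mathsf q|b|^2$ and $h\mathsf q$ integrable. Then, in integrated form,*

$$
\frac d{dt}\mathcal D(\mathsf p,\mathsf q)\le\int\big(\tfrac12|b|^2-h\big)_+\,\mathsf q .
$$

*Proof.* Let $R=\mathsf p/\mathsf q$ and $\phi(R)=R^2/(1+R)$. The functions $\phi'$ and $R\phi'-\phi=R^2/(1+R)^2$ are bounded. Up to the divergence of an integrable flux, $\partial_t(\mathsf q\phi(R))$ therefore equals

$$
\mathsf q\big[-\phi''|\nabla R|^2+R\phi''\,b\cdot\nabla R-(R\phi'-\phi)h\big].
$$

The first two terms in the bracket sum to at most $\frac14R^2\phi''|b|^2$. Since $\phi''=2/(1+R)^3$, the bracket is at most $\frac{R^2}{(1+R)^2}(\frac12|b|^2-h)$. ∎

**Lemma 7.** *There is a constant $T_*$ such that, with $T_N=T_*+N^{1/\beta}$,*

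$$
\int\mathsf p_t\log(\mathsf p_t/\pi_t)\le C\qquad(0\le t\le T_N).
$$

*Proof.* Fix $1\le x\le\log^2N$. In the first two steps, $t\ge T_2$.

*Step 1: A modified flux.* Let $\xi^i=\xi-N^{-1/2}\Phi_i$, which does not depend on $\theta_i$, and put

$$
d_i=\tfrac12\big(|\xi|^2-|\xi^i|^2\big)=N^{-1/2}\langle\xi,\Phi_i\rangle-\frac{|\Phi_i|^2}{2N}.
$$

Since $|\xi|\le2B\sqrt N$, we have $|d_i|\le C$ and $d_i^2\le C(1+|\xi|^2)/N$. Let $\epsilon=C_1x/N$, with $C_1$ chosen below, and set

$$
b_i=\big(e^{d_i}(1-\epsilon\psi_i)-1\big)u_i.
$$

The function $\pi_te^{d_i}$ depends on $\theta_i$ only through the factor $\rho_t(\theta_i)$. By (13),

$$
\mathcal L^*\pi_t+\nabla\cdot(\pi_tb)=\pi_t\sum_ie^{d_i}\big((1-\epsilon\psi_i)s_i-\epsilon|u_i|^2\big).
$$

On the other hand, $\partial_t\pi_t=\pi_t\big(\sum_is_i+\sqrt N\langle\xi,\dot m\rangle\big)$. So $\pi_t$ solves the equation of Lemma 6 with

$$
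h=\sum_i(1-e^{d_i})s_i+\sqrt N\langle\xi,\dot m\rangle+\epsilon\sum_ie^{d_i}\big(\psi_is_i+|u_i|^2\big).
$$

Define

$$
\zeta=\frac1{\sqrt N}\sum_i(s_i\Phi_i-\dot m),\qquad S=\frac1N\sum_i(1+|\psi_i|)|s_i|,\qquad U=\frac1N\sum_i|u_i|^2.
$$

Taylor expansion of $e^{d_i}$ gives

$$
h\ge-\langle\xi,\zeta\rangle-C(1+|\xi|^2+C_1x)S+cC_1xU.
$$

Lemma 2 gives $\epsilon^2\|\psi\|_\infty^2\le1/N$ for large $N$, and so $|b|^2\le C(1+|\xi|^2)U$. The constants $C,c$ in these two bounds do not depend on $C_1$. Fixing $C_1$ large enough, we obtain

$$
\tfrac12|b|^2-h\le C(|\xi|^2-8x)_+\,U+|\xi||\zeta|+C(x+|\xi|^2)S. \tag{16}
$$

*Step 2: Concentration.* Probabilities and expectations now refer to $\rho_t^{\otimes N}$. The summands of $\zeta$ are centred, because $\int s\,(\Phi-m)\,d\rho=\dot m$. By Lemma 2,

$$
\mathbb EU=I_t,\qquad\mathbb E|\zeta|^2\le CE_t,\qquad\mathbb ES^2\le CE_t\Big(1+\frac{\log^2N}N\Big)\le CE_t. \tag{17}
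$$

Put $\sigma_t=t^{-1-\beta/2}+N^{-1/4}t^{-1}$. We claim that, outside an event $\mathcal B_t$ of probability at most $Ce^{-8x}$,

$$
|\zeta|\le C\sigma_t\sqrt x,\qquad S\le C\sigma_t. \tag{18}
$$

To prove this, replace $s_i$ by $s_i\mathbf 1\{|s_i|\le t^{-1}\log^3N\}$. By Lemma 4, the probability that some $s_i$ changes is at most $CNe^{-c\log^3N}\le e^{-8x}$. The mean of $\zeta$ changes by at most $C\sqrt N\,t^{-1}e^{-c\log^3N}\le\sigma_t$.

Apply (14) to the truncated variables. Except with probability $4e^{-8x}$, the deviations of $\zeta$ and $S$ from their means are at most, respectively,

$$
C\sqrt{E_tx}+\frac{C\log^5N}{t\sqrt N}\qquad\text{and}\qquad\frac{C\log^5N}{t\sqrt N}.
$$

Since $\mathbb ES\le C\sqrt{E_t}\le C\sigma_t$, this proves (18).

By (16) and (18), there is a constant $C_2$ such that $\frac12|b|^2-h\le C_2\sigma_tx$ on $\{|\xi|^2\le8x\}\setminus\mathcal B_t$.

*Step 3: Comparison.* Choose $T_*\ge T_2$, and then $N_0$, so that $C_2\int_{T_*}^{T_N}\sigma_t\,dt\le1$. This is possible because the integral is at most $CT_*^{-\beta/2}+CN^{-1/4}\log N$. On $[T_*,T_N]$, define

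$$
x_t=x\Big(1+C_2\int_{T_*}^t\sigma\Big)\le2x,\qquad\mathsf q_t=e^{x_t}\pi_t.
$$

Lemma 6 applies with $h+\dot x_t$ in place of $h$. We bound $(\frac12|b|^2-h-\dot x_t)_+e^{-|\xi|^2/2}$ on three sets, using (16):

- On $\{|\xi|^2\le8x\}\setminus\mathcal B_t$, it vanishes.
- On $\{|\xi|^2>8x\}$, it is at most $Cxe^{-4x}(U+|\zeta|+S)$.
- On $\{|\xi|^2\le8x\}\cap\mathcal B_t$, it is at most $Cx(|\zeta|+S)$.

By (17), and the Cauchy–Schwarz inequality on the third set,

$$
\frac d{dt}\mathcal D(\mathsf p_t,\mathsf q_t)\le Cxe^{2x}e^{-4x}\big(I_t+\sqrt{E_t}\big)\le Ce^{-x}\big(I_t+\sqrt{E_t}\big).
$$

The time integral of $I_t+\sqrt{E_t}$ over $[T_*,\infty)$ is bounded. Lemma 5 and (15) therefore give, for all $t\le T_N$,

$$
\mathsf p_t\big(\log(\mathsf p_t/\pi_t)>2x\big)\le Ce^{-cx}\qquad(1\le x\le\log^2N).
$$

For the remaining tail, the bound $\mathsf p_t\le e^{CN}\pi_*$, identity (13) and Lemma 2 give $\log(\mathsf p_t/\pi_t)\le CN\log N$. Thus

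$$
\int\mathsf p_t\log_+(\mathsf p_t/\pi_t)\le C+CN(\log N)\,e^{-c\log^2N}\le C. \qquad∎
$$

**Proof of Theorem 1.** Let $\mathcal F_t=\int\mathsf p_t\log(\mathsf p_t/\pi_*)$. For $t\le T_N$, Jensen's inequality gives

$$
\mathcal F_t\le2\int\mathsf p_t\log(\mathsf p_t/\pi_t)+\log\int\frac{\pi_t^2}{\pi_*}.
$$

Since $\frac12|\xi+\sqrt Nm_t|^2\le|\xi|^2+N|m_t|^2$, the last integral is at most $e^{N|m_t|^2}\|f_t\|^{2N}$. Lemmas 2 and 7 yield

$$
\mathcal F_t\le C+CN\,\Xi(ct).
$$

This bound extends to $t>T_N$, because $\mathcal F$ is non-increasing and $N\Xi(cT_N)\le C$.

As $\pi_*\le\mu^{\otimes N}$, we have $\operatorname{KL}(\mathsf p_t,\mu^{\otimes N})\le\mathcal F_t$. For any probability measure $\varrho$, exchangeability and superadditivity of relative entropy give

$$
\operatorname{KL}\big(Q_N^k(t),\varrho^{\otimes k}\big)\le\frac{\operatorname{KL}(\mathsf p_t,\varrho^{\otimes N})}{\lfloor N/k\rfloor}\le\frac{2k}N\operatorname{KL}(\mathsf p_t,\varrho^{\otimes N}). \tag{19}
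$$

This proves (3).

For (4), let $H(\varrho,\varrho')=\|\sqrt\varrho-\sqrt{\varrho'}\|_{L^2(d\theta)}$ be the Hellinger distance. It dominates total variation. Its square is at most KL and is subadditive over products. Write $\rho^\delta$ for the flow of Appendix A. For all $t$ and both values of $\delta$,

$$
H\big(Q_N^k(t),(\rho_t^\delta)^{\otimes k}\big)\le C\sqrt{k/N}. \tag{20}
$$

Indeed, for $t\le T_N$ this follows from Lemma 7, the inequality $\pi_t\le\rho_t^{\otimes N}$, and (19). For $t>T_N$, both measures are within $C\sqrt{k/N}$ of $\mu^{\otimes k}$, by (3) and Lemma 2.

Taking $k=1$ in (20) gives $H(\rho_t^{1/N},\rho_t^{1/(2N)})\le CN^{-1/2}$. Apply this with $N,2N,4N,\dots$ and sum. For fixed $t$, continuous dependence on the initial datum gives $\rho_t^\delta\to Q(t)$ as $\delta\to0$. Hence $H(\rho_t^{1/N},Q(t))\le CN^{-1/2}$, which together with (20) proves (4).

For $N<N_0$, both claims hold after enlarging $C$, since $\mathcal F_t\le CN$ and total variation is at most one. ∎

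## E Optimality of the rates

**Proof of Proposition 2.** Here the constants may also depend on $\ell,\nu,J$ and $Q_0$.

For the first claim, note that $\mu(|\theta|>R)\asymp R^{-\nu}$ for $R\ge1$. Take $R$ so large that the ball of radius $R$ contains the support of $Q_0$. Let $\chi$ take values in $[0,1]$, vanish on that ball, equal one for $|\theta|\ge2R$, and satisfy $|\nabla\chi|\le1/R$.

For $W_t=\int\chi^2g_t^2e^{-a_t}d\mu$, equation (5) and Lemma 2 give

$$
\dot W\le2\int|\nabla\chi|^2g^2e^{-a}d\mu+B|\dot m|W\le CR^{-2-\nu}+B|\dot m|W.
$$

Since $\Lambda_\infty\le C$, we get $W_T\le C(\delta^2+TR^{-2})R^{-\nu}$. Apply the Cauchy–Schwarz inequality and let $\delta\to0$ to obtain

$$
Q(T)(|\theta|>2R)\le C\,\frac{\sqrt T}{R}\,R^{-\nu}.
$$

For $R=K\sqrt T$ with a large constant $K$, the right side is at most $\frac14\mu(|\theta|>2R)$. Therefore $H(Q(T),\mu)\ge cT^{-\nu/4}$ for all $T\ge1$.

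Appendix D gives $H(Q_N^1(T),Q(T))\le CN^{-1/2}$. Hence $H(Q_N^1(T),\mu)\ge cT^{-\nu/4}$ for $1\le T\le cN^{2/\nu}$. By superadditivity,

$$
\operatorname{KL}\big(Q_N^k(T),\mu^{\otimes k}\big)\ge k\operatorname{KL}\big(Q_N^1(T),\mu\big)\ge ck\,T^{-\nu/2}.
$$

For the second claim, fix $N$. Only constant functions have zero Dirichlet energy, so the spectral theorem gives $\mathsf p_T\to\Pi_N:=\pi_*/\int\pi_*$ in total variation as $T\to\infty$.

Under $\mu^{\otimes N}$, the vector $N^{-1/2}\sum_i\Phi(\theta_i)$ converges in law to a centred Gaussian vector $\Upsilon$. Its covariance is non-zero, because $\mu$ has full support and $\Phi$ is continuous and non-constant. It follows that

$$
\lim_{N\to\infty}\|\Pi_N-\mu^{\otimes N}\|_{\rm TV}=\frac12\,\mathbb E\left|\frac{e^{-|\Upsilon|^2/2}}{\mathbb Ee^{-|\Upsilon|^2/2}}-1\right|>0.
$$

Pinsker's inequality completes the proof. ∎
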